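# The Generalized Assignment Problem in a Single Pass

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Generalized Assignment Problem (GAP) when its item–bin entries arrive in a stream, in arbitrary order, and the memory is nearly linear in the number of items and bins. For weighted bipartite matching, a special case of GAP, the local-ratio technique gives a $(2+\epsilon)$-approximation in this model. We show that GAP is harder. Every single-pass algorithm with a fixed ratio below $(3+\sqrt5)/2\approx2.618$ needs $n^{1+\Omega(1/\log\log n)}$ bits, where $n$ is the number of items and bins. This holds for randomized algorithms with unlimited running time. We also give a deterministic single-pass algorithm with ratio $(3+\sqrt7)/2+\epsilon\approx2.823$ for arbitrary sizes. When every size exceeds a third of the bin, we obtain the optimal ratio $(3+\sqrt5)/2+\epsilon$. Both algorithms end with an exhaustive search of the stored entries. A randomized polynomial-time version has expected ratio $2.99$ for arbitrary sizes.

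**Keywords:** Generalized Assignment Problem, local ratio, semi-streaming algorithms, lower bounds.

## 1 Introduction

We consider GAP in the following form, with all capacities scaled to 1.

**Instance:** $N$ items, $M$ bins, and a stream of *entries*. An entry $e=(i,j)$ permits placing item $i$ in bin $j$, with size $s_e\in(0,1]$ and integer profit $1\le p_e\le p_{\max}$. Each pair appears at most once, and the order is arbitrary.

**Objective:** After reading the stream once, output a set of entries of maximum total profit that uses each item at most once and has total size at most 1 in each bin.

We denote the optimum by $\mathrm{OPT}$. A memory word can hold an entry or a sum of profits.

Offline, a 2-approximation follows from the rounding of Shmoys and Tardos [16]. Fleischer et al. [7] obtained $e/(e-1)+\epsilon$, and Feige and Vondrák [4] improved this by a small constant. Cohen, Katzir and Raz [2] used the local-ratio technique to turn any $\alpha$-approximation for knapsack into a $(1+\alpha)$-approximation for GAP. Their algorithm visits each bin once and remembers one price per item. It is therefore a single-pass $(2+\epsilon)$-approximation, provided that the entries of each bin arrive together.

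For matching, no such proviso is needed. Paz and Schwartzman [15] used local ratio to obtain $2+\epsilon$ for weighted matching in arbitrary order. Their result was extended to $b$-matching [10] and to matroid intersection [8]. Lower bounds for matching were developed in [9, 11, 12], and Assadi, Jiang and Xiang [1] showed that 2 is optimal.

GAP itself has been studied with items arriving online, either with small sizes and free disposal [5] or in random order [13]. Sparsifiers computed from the whole input are known for its stochastic version [3]. We know of no earlier bounds specific to GAP with arbitrary sizes and an arbitrary order of entries.

The ratio 2 is thus available for knapsack constraints in a convenient order, and for matching constraints in any order. We show that it is not available for knapsack constraints in any order, and we locate the true ratio within 8%. Let $\varphi=(1+\sqrt5)/2$, so that $\varphi^2=(3+\sqrt5)/2$.

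**Theorem 1.1.** *Fix $\epsilon>0$. Each of the following guarantees is achieved by a deterministic pass that keeps $O_\epsilon(N\log(2p_{\max})+M)$ words.*

*(a) The stored entries contain a $((3+\sqrt7)/2+\epsilon)$-approximate assignment.*

*(b) If all sizes exceed $1/3$, they contain a $(\varphi^2+\epsilon)$-approximate assignment.*

*(c) A randomized polynomial-time computation on the stored data returns an assignment of expected profit at least $\mathrm{OPT}/2.99$.*

**Theorem 1.2.** *For every $\rho<\varphi^2$ there is $c>0$ such that, for infinitely many values of $n=N+M$, every single-pass algorithm that returns a $\rho$-approximate assignment with probability at least $1/2$ uses at least $n^{1+c/\log\log n}$ bits. This holds even if all profits are 1, all sizes exceed $1/3$, and each item has the same size in all of its entries.*

The extra difficulty comes from a valuable item that arrives late and fits only beside items slightly smaller than those the algorithm kept. Our algorithm hedges against this by keeping, in each bin, price thresholds for several different amounts of room.

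Section 2 presents the algorithm and proves the ratios in (a) and (b). Section 3 bounds the memory and proves (c). Section 4 proves Theorem 1.2, and Section 5 concludes.

## 2 The new algorithm

We use the Shmoys–Tardos rounding in the following form.

**Theorem 2.1 ([16]).** *Suppose items are assigned fractionally to containers, each item to a total extent of at most 1. An integral assignment within the same support, with at least the same profit, can be found in polynomial time with two properties. A container of total fraction $m$ receives at most $\lceil m\rceil$ items. Its load exceeds its fractional load by at most the largest size in its support.*

Fix $\delta\le1/10$ such that $K=1/\delta$ is an even integer. Every bin has the same finite list of *slots*. Slot $k$ has a length $z_k\in(0,1]$ and a rate $w_k\in(0,1]$. Slots are alternative uses of the bin, so their lengths may sum to more than 1. As in harmonic bin packing [14], an item of size $s\le z_k$ counts as a $1/\lfloor z_k/s\rfloor$ share of slot $k$. Put
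$$\omega=\min_k w_k,\qquad \tau=\delta^4\omega^2,\qquad g_e=\delta p_e .$$
The pass is a local-ratio rule in the style of [2, 15], run with very small steps.

**Algorithm 1.** *Set every item price $\pi_i$ and every slot threshold $t_{jk}$ to 0. For each arriving entry $e=(i,j)$:*

1. *Look for a slot $k$ with $s_e\le z_k$ and*
$$p_e-g_e\ \ge\ \pi_i+\frac{t_{jk}}{\lfloor z_k/s_e\rfloor}.$$
2. *If there is none, discard $e$.*
3. *Otherwise store $e$, charge it to one such slot $k$, add $\tau g_e$ to $\pi_i$, and add $\tau g_e/w_k$ to $t_{jk}$.* ■

From now on $\pi_i$ and $t_{jk}$ denote final values. Step 3 gives
$$\Pi:=\sum_i\pi_i=\sum_{j,k}w_kt_{jk}.\tag{1}$$
For a stored entry $e=(i,j)$ let $r_e=(p_e-\pi_i)^+$. For a discarded one let $\theta_e=((1-\delta)p_e-\pi_i)^+$. Prices and thresholds never decrease, so every discarded entry satisfies
$$\theta_e\lfloor z_k/s_e\rfloor\le t_{jk}\quad\text{for all }k.\tag{2}$$
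Fix an optimal assignment. Let $A_j^*$ and $D_j$ be its stored and discarded entries in bin $j$. Writing $r(\cdot)$, $\theta(\cdot)$ and $s(\cdot)$ for sums, we have
$$(1-\delta)\mathrm{OPT}\le\Pi+\sum_j\big(\theta(D_j)+r(A_j^*)\big).\tag{3}$$

A *layout* of bin $j$ consists of a set $A_j$ of its stored entries, called *reserved*, and a set of *open* slots. The reserved sizes and the open lengths must sum to at most 1. The next lemma says that an open slot is worth its threshold, as long as it is not opened more often than its rate.

**Lemma 2.1.** *Let the bins choose random layouts independently, each opening slot $k$ with probability at most $w_k$. Let*
$$\Phi=\mathbb E\Big[\sum_{(j,k)\text{ open}}t_{jk}+\sum_i\max\{r_e: e\text{ is a reserved entry of item }i\}\Big],$$
*where an empty maximum is 0. Given the layouts, a randomized polynomial-time algorithm finds an assignment of stored entries whose overall expected profit is at least $(1-4\delta)(\Phi-3\delta\Pi)$.*

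*Proof:* Call a stored entry *active* if the slot to which it is charged is open. If that slot has index $k$, write $n_e=\lfloor z_k/s_e\rfloor$ and $w_e=w_k$.

For fixed layouts, consider the LP with a variable $x_e\in[0,\delta^4]$ for each active entry and a variable $y_e\ge0$ for each reserved entry. It maximizes $\sum p_ex_e+\sum p_ey_e$. The variables of each item sum to at most 1, and $\sum x_e/n_e\le1$ in each open slot. Let $V$ be its value.

*Step 1: the value of the LP.* By duality there are nonnegative $a_i,b_{jk},\mu_e$ with
$$V=\sum a_i+\sum b_{jk}+\delta^4\sum\mu_e,$$
such that $p_e\le a_i$ for reserved entries and $p_e\le a_i+b_{jk}/n_e+\mu_e$ for active entries.

Let $\pi^e$ and $t^e$ be the price and threshold just before $e$ was stored. Then $g_e\le p_e-\pi^e-t^e/n_e$. Since $n_e\ge1$, every active entry satisfies
$$g_e\le\mu_e+\min\{g_e,(b_{jk}-t^e)^+\}+\min\{g_e,(a_i-\pi^e)^+\}.$$
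Multiply by $\tau/w_e\le\delta^4$ and sum over the active entries. The left side becomes $\sum_{\text{open}}t_{jk}$. The first terms sum to at most $\delta^4\sum\mu_e$. The second term of $e$ becomes at most the part of its threshold increment that lies below $b_{jk}$. The second terms therefore sum to at most $\sum b_{jk}$.

For the third terms, fix an item $i$. Call one of its stored entries *heavy* if $\tau g_e>\sqrt\tau\,\pi_i$, and *light* otherwise. There are at most $1/\sqrt\tau$ heavy entries, and together they contribute at most $\sqrt\tau\,a_i/\omega=\delta^2a_i$.

A light entry contributes only if $\pi^e<a_i$. Such entries form a prefix of the light entries of $i$, and on this prefix
$$\sum\tau g_e\le\min\{a_i,\pi_i\}+\delta^2\pi_i.$$
Let $I_e$ indicate that $e$ is active. The entries of $i$ lie in distinct bins, so these indicators are independent, and $\mathbb EI_e\le w_e$. Let $\Delta_i$ be the maximum of $|\sum\tau g_e(I_e-\mathbb EI_e)/w_e|$ over all prefixes of the light entries. The full sum has variance at most
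$$\sum_{e\text{ light}}(\tau g_e)^2/\omega\le\sqrt\tau\,\pi_i^2/\omega=\delta^2\pi_i^2.$$
Doob's inequality gives $\mathbb E\Delta_i\le2\delta\pi_i$. For every choice of layouts, the light entries contribute at most $\min\{a_i,\pi_i\}+\delta^2\pi_i+\Delta_i$.

Since $a_i-\min\{a_i,\pi_i\}=(a_i-\pi_i)^+$, these bounds give
$$\sum_{\text{open}}t_{jk}+\sum_i(a_i-\pi_i)^+\le(1+\delta^2)V+\delta^2\Pi+\sum_i\Delta_i.$$
Every reserved entry of $i$ has $r_e\le(a_i-\pi_i)^+$. Hence $(1+\delta^2)\mathbb EV\ge\Phi-3\delta\Pi$.

*Step 2: rounding.* Take an optimal LP solution. Define the *class* of an active entry as $\min\{n_e,K\}$. In an open slot, let $\ell_c$ be the sum of $x_e/n_e$ over class $c$.

Each open slot independently picks at most one class, picking $c$ with probability $(\ell_c+\delta^2)/(1+\delta)$. These probabilities sum to at most 1. Set $x'_e=(1-\delta)x_e/(\ell_c+\delta^2)$ in the picked class, and $x'_e=0$ elsewhere. Then
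$$x'_e\le\delta^2,\qquad \mathbb Ex'_e=\frac{1-\delta}{1+\delta}\,x_e,\qquad\sum x'_e/n_e\le1-\delta\ \text{ in each slot}.$$

Let $L_i$ be the sum of the $x'$ and $y$ variables of item $i$, and divide these variables by $\max\{1,L_i\}$. The terms of $L_i$ are independent, its mean is at most 1, and its variance is at most $\delta^2$. Thus $\mathbb E\max\{1,L_i\}\le1+\delta+\delta^2$, even when we condition on one term. By Jensen's inequality, the division lowers the expected profit by at most this factor.

Now apply Theorem 2.1, with a separate container for each open slot and each reserved entry. A slot of length $z$ that picked $c<K$ receives at most $c$ items, each of size at most $z/c$. A slot that picked $K$ has fractional load at most $(1-\delta)z$ and item sizes at most $\delta z$. In both cases its contents fit in length $z$, so the assignment is feasible. Finally,
$$\frac{1-\delta}{(1+\delta)(1+\delta+\delta^2)(1+\delta^2)}\ge1-4\delta.\qquad■$$

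It remains to choose slots whose thresholds pay for the discarded entries. We will use one slot of length 1, and slots whose lengths are spread evenly over $[1/3,2/3]$.

**Lemma 2.2.** *Let a set of entries have values $\theta_e\ge0$ and total size $v\le1$. Let $G(z)=\max_e\theta_e\lfloor z/s_e\rfloor$. Then*
$$\sum_e\theta_e\le G(1)+3\int_{1/3}^{\min\{v,2/3\}}G(z)\,dz,$$
*where the integral is 0 if $v\le1/3$.*

*Proof:* Call an entry *small* if its size is at most $1/2$. At most one entry is not small, so the claim is immediate if no small entry has positive value. Otherwise, scale the values so that the largest density $\theta_e/s_e$ of a small entry is 1. Let $s$ be the size of an entry that attains it.

Put $F(z)=s\lfloor z/s\rfloor$. Then $F\le G$ and $F(1)\ge2/3$. The average of $F$ over $[x,x+s]$ is exactly $x$, and $F$ is nondecreasing. Therefore
$$\text{the average of }F\text{ over }[x,x']\text{ is at least }x\text{ whenever }x'-x\ge s.\tag{4}$$

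*All entries are small.* Here $\sum\theta_e\le v$, and $F(1)$ suffices if $v\le2/3$. Let $v>2/3$. If $s\le1/3$, then (4) gives $F(1)+3\int_{1/3}^{2/3}F\ge1$. If $s>1/3$, this expression equals
$$2s+3s(2/3-s)=1+(3s-1)(1-s)\ge1.$$

*One entry is not small.* Let $y\le G(1)$ be its value, and let $u$ be the total size of the others. Then $s\le u<1/2$ and $\sum\theta_e\le y+u$. If $v<2/3$, then $u<1/6$ and $v>1/2$, and (4) gives $3\int_{1/3}^{1/2}F\ge1/6>u$. If $v\ge2/3$ and $u\le1/3$, then (4) gives $3\int_{1/3}^{2/3}F\ge1/3\ge u$.

There remains the case $u>1/3$, in which $v>2/3$. We have $G\ge y$ on $[1-u,2/3]$, and $G(1)\ge(2-3u)y+(3u-1)F(1)$. The right side of the lemma is therefore at least $y+Q$, where
$$Q=(3u-1)F(1)+3\int_{1/3}^{1-u}F(z)\,dz.$$
We check that $Q\ge u$.

- If $s>1/3$, then
$$Q=2s(3u-1)+3s(1-u-s)=u+(3s-1)(u-s)\ge u.$$
- If $1/4<s\le1/3$, then $Q=s(6u-1)+3s(1-u-2s)^+$. Since $0\le6s-1\le3s$,
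$$Q\ge s(6u-1)+(6s-1)(1-u-2s)=u+(4s-1)(1-3s)\ge u.$$
- If $s\le1/4$, then $F(1)\ge4/5$. The sawtooth function $z-F(z)-s/2$ has integral at most $s^2/8$ over any interval. Hence
$$Q-u\ge\tfrac45(3u-1)+(2-3u)\big(\tfrac{13}{24}-\tfrac u2\big)-\tfrac3{128}-u\ge\tfrac32\big(u-\tfrac{49}{120}\big)^2+0.009.\qquad■$$

In the next two claims, $R\le3$ is rational and $q=1/(R-1)$. Note that $(1+q)/R=q$.

**Claim 2.1.** *Let $R\ge(3+\sqrt7)/2$. Run Algorithm 1 with $z_0=1$, $w_0=q$, and*
$$z_k=\frac13+\frac{k-1/2}{3K},\qquad w_k=\frac qK\qquad(k=1,\dots,K).$$
*Then the stored entries contain an assignment of profit at least $(1-O(\delta))\mathrm{OPT}/R$.*

*Proof:* For a feasible set $A$ of stored entries of bin $j$, define
$$c_j(A)=r(A)+\frac1K\sum_{k\ge1:\ z_k\le1-s(A)}t_{jk}.$$
Apply Lemma 2.2 to $D_j$, whose size $v$ is at most $1-s(A_j^*)$. By (2), $G(z_k)\le t_{jk}$ for every $k$. Round each point in the range of integration up to the next $z_k\le v$ with $k\geq 1$. This is possible except on a final stretch of length at most $1/(3K)$, where we use $G\le t_{j0}$. We obtain
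$$\theta(D_j)+r(A_j^*)\le(1+\delta)t_{j0}+c_j(A_j^*).$$
By (3),
$$\frac{1-\delta}{1+\delta}\,\mathrm{OPT}\le\Pi+\sum_j\big(t_{j0}+c_j(A_j^*)\big).\tag{5}$$

Let bin $j$ choose its layout as follows.

- **(L1)** With probability $(1+q)/R$, open slot 0.
- **(L2)** With probability $q/(2R)$, open a uniformly random pair $\{k,K+1-k\}$. Its lengths sum to 1.
- **(L3)** With probability $1/R$, reserve $A_j^*$, draw $k$ uniformly from $\{1,\dots,K\}$, and open slot $k$ if it fits.

Otherwise the layout is empty. The probabilities sum to $(2+3q/2)/R$, which is at most 1 because $(R-1)(R-2)\ge3/2$. Slot 0 is open with probability $q$. Every other slot is open with probability at most $(1+q)/(RK)=q/K$. Lemma 2.1 therefore applies.

The sets $A_j^*$ use distinct items, so (1) gives
$$R\Phi=\Pi+\sum_j\big(t_{j0}+c_j(A_j^*)\big).$$
In particular, $\Pi\le3\Phi$. The claim follows from Lemma 2.1 and (5). ■

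**Claim 2.2.** *Let $R\ge\varphi^2$, and suppose all sizes exceed $1/3$. Run Algorithm 1 with $z_0=1$, $w_0=q$, $z_1=z_2=1/2$ and $w_1=w_2=q/2$. Then the stored entries contain an assignment of profit at least $(1-O(\delta))\mathrm{OPT}/R$.*

*Proof:* Fix a bin $j$ and put $m=(t_{j1}+t_{j2})/2$. By (2), a discarded entry has $\theta_e\le t_{j0}$, and also $\theta_e\le m$ if $s_e\le1/2$. A bin holds at most two items, which gives the bounds in the table. Choose each listed layout with probability equal to its weight divided by $R$.

| Case | Bound on $\theta(D_j)$ | Layouts and their weights |
|---|---|---|
| $A_j^*=\emptyset$ | $t_{j0}+m$ | slot 0: $1+q$; slots 1 and 2: $(1+q)/2$ |
| $0<s(A_j^*)\le1/2$ | $t_{j0}$ | slot 0: $1+q$; $A_j^*$ and slot 1: $1/2$; $A_j^*$ and slot 2: $1/2$ |
| $s(A_j^*)>1/2$ | $m$ | slot 0: $q$; slots 1 and 2: $(1+q)/2$; $A_j^*$: $1$ |

Since $q\le1$, the weights in each row sum to at most $2+q$. This is at most $R$ because $(R-1)(R-2)\ge1$. No slot is opened with probability above its rate.

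In each row, the bin contributes at least $q(t_{j0}+m)+\theta(D_j)+r(A_j^*)$ to $R\Phi$. By (1) and (3), $R\Phi\ge\max\{\Pi,(1-\delta)\mathrm{OPT}\}$. Now apply Lemma 2.1. ■

## 3 Implementation Notes

Algorithm 1 examines $O(1/\delta)$ slots per entry. The first stored entry of item $i$ raises its price to at least $\tau\delta$. An entry is stored only if its profit is at least the current price. Each further stored entry therefore multiplies the price by at least $1+\tau\delta$, and none is stored once the price exceeds $p_{\max}$. Hence each item has $O_\delta(\log(2p_{\max}))$ stored entries.

Each price and threshold is a fixed rational multiple of a sum of profits, and takes one word. This proves the memory bound. Taking $\delta$ small and $R$ close to its lower limit proves Theorem 1.1(a) and (b). An exhaustive search finds these assignments deterministically within the same memory bound.

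The only step of Claim 2.1 that is not algorithmic is its use of the sets $A_j^*$. They are reserved with probability only $1/R$, so samples from an LP can replace them without causing many collisions.

**Lemma 3.1.** *Run Algorithm 1 with the slots of Claim 2.1 and $R=2.98$. An assignment of expected profit at least $(1-O(\delta))\mathrm{OPT}/R$ can then be computed in polynomial time.*

*Proof:* Consider the LP that chooses, for each bin $j$, a distribution over feasible sets $A$ of stored entries. Each item may be used with total probability at most 1, and the objective is $\sum_j\mathbb Ec_j(A)$. Its optimum is at least $\sum_jc_j(A_j^*)$.

This is the configuration LP of a separable assignment problem. Give bin $j$ a private item of profit $t_{jk}/K$ for each $k\ge1$, allowed whenever $z_k\le1-s(A)$. The single-bin problem has an FPTAS, obtained by running a knapsack FPTAS for each of $K+1$ capacities. Fleischer et al. [7] show that a single-bin FPTAS lets one solve the configuration LP within a factor $1-\delta$ in polynomial time.

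Keep (L1) and (L2). Put $\lambda=\ln(R/(R-1))\ge1/R$, and replace (L3) as follows. With probability $\lambda$, reserve a set drawn from the bin's LP distribution. In that event, with conditional probability $1/(R\lambda)$, also draw a uniform slot $k\ge1$ and open it if it fits. The rates are respected as before, and the total probability is
$$q+\frac q{2R}+\lambda<0.5051+0.0848+0.4089<1.$$

Fix an item and a level $x>0$. Let $Y\le1$ be the LP mass of its entries with $r_e\ge x$. One of them is reserved with probability at least
$$1-e^{-\lambda Y}\ge(1-e^{-\lambda})Y=Y/R.$$
Integrating over $x$, and adding the open slots, gives
$$R\Phi\ge\Pi+\sum_jt_{j0}+(1-\delta)\sum_jc_j(A_j^*).$$
Lemma 2.1 and (5) complete the proof. ■

A small $\delta$ gives Theorem 1.1(c). In this part the memory bound concerns the pass; we do not claim it for the working space of the LP solver.

## 4 The lower bound

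We use the blueprint method of Assadi, Jiang and Xiang [1], which builds on the geometric graphs of [6, 9, 11, 12]. The random-walk phase below is an unbalanced version of their approach to matching. The second phase, which exploits sizes, is what takes the bound above 2. We give a self-contained proof. All profits in this section are 1.

A *blueprint* has an alphabet $\mathbb Z_C$, a number $H$ of rounds, and finitely many bin kinds and item kinds. A *node* is a kind together with a *label* in $\mathbb Z_C^H$.

In round $h$, some pairs of a bin node and an item node are *linked*, with a size above $1/2$. Whether a pair is linked, and its size, may depend only on the kinds and on the first $h-1$ symbols of the two labels. A link of round $h$ is *aligned* if the two labels agree in positions $h,\dots,H$.

In addition, a bin node may have one *private item*, of size above $1/3$. An item node may have one *private bin*. The links and private pairs form a finite GAP instance.

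A set $\mathcal C$ of nodes is a *cover* if:

1. it contains an end of every aligned link, and every node that has a private partner;
2. whenever the private item of a bin node fits together with an aligned link at that node, the item node of that link is in $\mathcal C$.

**Lemma 4.1.** *Suppose a blueprint has a cover $\mathcal C$ and a feasible assignment of more than $\rho|\mathcal C|$ items. Then the memory bound of Theorem 1.2 holds for ratio $\rho$, on instances that use only the sizes of the blueprint.*

*Proof:* Fix a small constant $\gamma>0$, and let the integer $D$ tend to infinity.

*The instance.* For each kind, create a vertex $u$ for every tuple $(u_0,u_1,\dots,u_H)$ with $u_0\in\mathbb Z_H$ and $u_h\in\mathbb Z_{CD}^D$ for $h\ge1$. Draw $\xi_1,\dots,\xi_H\in\{-1,1\}^D$ independently and uniformly. Symbol $h$ of the label of $u$ is
$$\big\lfloor(\langle u_h,\xi_h\rangle\bmod CD)/D\big\rfloor.$$
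Every node corresponds to exactly $m=H(CD)^{DH}/C^H$ vertices.

A bin $u$ and an item $v$ form a *candidate* of round $h$ if:

- their nodes are linked in round $h$;
- $v_0-u_0\equiv h\pmod H$; and
- $v_l-u_l\in\{-C,\dots,C\}^D$ modulo $CD$, for every $l\ge h$.

A pair is a candidate in at most one round. The candidates of round $h$, and their sizes, depend only on $\xi_1,\dots,\xi_{h-1}$.

The stream presents the rounds in order, retaining each candidate independently with probability $1-\gamma$. At the end, every vertex whose node has a private partner receives its own copy of that partner. We pad with isolated vertices so that $N$ and $M$ are fixed. Then $N+M=\Theta(m)$.

*The optimum.* Consider a link of round $h$ between labels $x$ and $y$. Choose $d_l\in\{0,\dots,C-1\}$ with $d_l\equiv y_l-x_l\pmod C$. The map
$$v_0=u_0+h,\qquad v_l=u_l+d_l\xi_l\quad(1\le l\le H)$$
adds $d_lD$ to the $l$th inner product. It is therefore a perfect matching of candidates between the vertices of the two nodes. A blueprint assignment of $a$ items thus gives $\mathrm{OPT}\ge(1-2\gamma)am$ with probability $1-o(1)$.

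*What the algorithm can remember.* Call a candidate of round $h$ *exceptional* if $|\langle v_l-u_l,\xi_l\rangle|\ge\gamma D$ for some $l\ge h$. Here the difference is taken in $\{-C,\dots,C\}^D$. By Hoeffding's inequality, a fixed candidate is exceptional with probability at most
$$\eta=2H\exp\big(-\gamma^2D/(2C^2)\big).$$

Suppose the algorithm uses $S$ bits. Fix its coins, the vectors $\xi_1,\dots,\xi_{h-1}$, and the stream before round $h$. Let $X$ be the vector of retention bits of round $h$, and let $Y$ be the memory state after that round. Let $Z$ consist of $\xi_h,\dots,\xi_H$ and all later retention bits. Then $Z$ is independent of $(X,Y)$, and the output is a function of $(Y,Z)$. Also, $Z$ determines the set $J$ of exceptional candidates of round $h$.

The bits of $X$ are independent, so for each fixed $J$,
$$I(Y;X_J)\le\sum_{e\in J}I(Y;X_e\mid X_{<e}).$$
Averaging over $Z$ gives $\mathbb E_ZI(Y;X_J)\le\eta I(Y;X)\le\eta S$.

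Let $\mathcal E_h$ be the event that the output contains at least $\gamma m$ members of $J$, all of them retained. Fix $Z$. If $Y$ and $X_J$ were independent, this event would have probability at most $(1-\gamma)^{\gamma m}\le2^{-\gamma^2m}$. The data-processing inequality for relative entropy gives
$$\Pr(\mathcal E_h\mid Z)\,\gamma^2m\le I(Y;X_J)+1.$$
Hence $\Pr(\mathcal E_h)\le(\eta S+1)/(\gamma^2m)$, which is $o(1)$ if $S\le m/\sqrt\eta$.

*The profit of the algorithm.* Call a non-private bin $u$ *borderline* if some $\langle u_l,\xi_l\rangle$ is within $\gamma D$ of a multiple of $D$. There are $O(\gamma m)$ such bins, and each holds at most two items. Hidden constants here depend only on the blueprint.

At any other bin, a candidate that is not exceptional comes from an aligned link. Consider a feasible set of such candidates and private entries. At most one of them uses each item of $\mathcal C$. All the others lie in bins of $\mathcal C$, by condition 1. No two of these others share a bin, by condition 2 and because links have size above $1/2$.

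Thus, if no $\mathcal E_h$ occurs, a feasible output has profit at most $(|\mathcal C|+O(\gamma))m$. For small $\gamma$ this is less than $(1-2\gamma)am/\rho$. A successful algorithm must therefore have $S>m/\sqrt\eta$. Since $\log m=\Theta(D\log D)$, this is $m^{1+\Omega(1/\log\log m)}$. ■

**Lemma 4.2.** *For every $\rho<\varphi^2$, some blueprint satisfies the hypothesis of Lemma 4.1 and gives each item node a single size.*

*Proof:* The parameters are positive integers $\alpha,\beta$, followed by $L,\Lambda,T,C,W$, with $C$ even. Each of the last five is taken sufficiently large in terms of the earlier ones. The *mass* of a set of nodes is its cardinality divided by $C^H$.

*Phase 1: walks.* This phase has $T+\Lambda$ rounds. For each starting round $\sigma\in\{1,\dots,T\}$, create $\alpha$ bin kinds and $\beta$ item kinds.

Each node walks on $\{0,\dots,L\}$. Bins start at 1 and items start at $L-1$. In each round $\sigma,\dots,\sigma+\Lambda-1$, the node moves up if its symbol is even and down if it is odd. It stops on reaching 0 or $L$. It is *alive* in the rounds in which it moves.

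A bin is *poor* if it stops at 0, and *rich* otherwise. An item is *free* if it stops at $L$, and *marked* otherwise. By the gambler's ruin formula, the masses of rich bins and marked items are $(1+o(1))T\alpha/L$ and $(1+o(1))T\beta/L$.

In each round, link every alive bin to every alive item whose position is no higher than its own. Positions are taken at the start of the round, and the links have size 1. Give each marked item a private bin, also with size 1.

The ends of an aligned link take the same steps while both are alive. If the bin reaches 0 first, so does the item. If the item reaches $L$ first, so does the bin. Hence no aligned link joins a poor bin to a free item.

The other links do contain a large matching between poor bins and free items. Define the *height* of a poor bin as its highest position, and the *depth* of a free item as its lowest position. A node's *peak round* is the first round at whose start it is in that position.

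Fix a round $h\in[\Lambda,T]$, and consider the poor bins and free items with peak round $h$. A bin among them is linked in round $h$ to every item among them whose depth is at most its height. Every possible delay from starting round to peak round occurs for exactly one $\sigma$. For $1\le c\le L$, the bins of height at least $c$ and the items of depth at most $c-1$ therefore have masses that tend, as $\Lambda\to\infty$, to
$$\alpha\Big(\frac1c-\frac1L\Big)\qquad\text{and}\qquad\beta\Big(\frac1{L+1-c}-\frac1L\Big).$$

Every vertex cover of this bipartite graph contains both sets for some $c$. Indeed, take $c-1$ to be the largest height of a bin outside the vertex cover, or $c=1$ if there is none. By König's theorem and the Cauchy–Schwarz inequality, there is a matching whose mass is, in the limit, at least
$$\frac{(\sqrt\alpha+\sqrt\beta)^2}{L+1}-\frac{\alpha+\beta}L.$$
Different peak rounds involve disjoint sets of nodes. Together they give a matching of mass at least $(2\sqrt{\alpha\beta}-o(1))T/L$.

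*Phase 2: shrinking sizes.* Add $W+1$ rounds, called *waves* $0,\dots,W$. For each bin kind, add a *twin* item kind. A twin node is *eligible* if its label would make a bin of that kind rich. For $1\le w\le W$:

- a rich bin has *index* $w$ if its first zero among waves $1,\dots,W$ is in wave $w$;
- an eligible twin has *index* $w$ if its first zero among waves $0,\dots,W-1$ is in wave $w-1$.

There are equally many bins and twins of each index. All but a $(1-1/C)^W$ fraction of the rich bins have an index.

In wave $w\ge1$, link every twin of index $w$ to every rich bin with no zero in waves $1,\dots,w-1$. These links have size $\frac12+\frac1{12w}$, and they depend only on earlier symbols. Give each bin of index $w$ a private item of size $\frac12-\frac1{12w}$. Mark a twin of index $w$ if its symbol in wave $w$ is zero. The marked twins have at most $1/C$ times the mass of the rich bins.

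*The cover.* Let $\mathcal C$ consist of the rich bins, the marked items and the marked twins. Condition 1 holds by the discussion of Phase 1, and because every link of Phase 2 is at a rich bin.

For condition 2, take a bin of index $w$. Its private item fits only with links of waves $w'\ge w$, while the bin has no links after wave $w$. So the link belongs to wave $w$. The bin's symbol in that wave is zero. If the link is aligned, the twin's symbol is zero too, and the twin is marked.

Thus $\mathcal C$ is a cover, of mass $(\alpha+\beta+o(1))T/L$.

*The assignment.* Use the matching of Phase 1. Put each marked item of Phase 1 in its private bin. Give each bin of index $w$ its private item and a distinct twin of index $w$. The mass of the assigned items is at least $(2\sqrt{\alpha\beta}+\beta+2\alpha-o(1))T/L$. Its ratio to the mass of $\mathcal C$ is therefore at least
$$\frac{2\alpha+2\sqrt{\alpha\beta}+\beta}{\alpha+\beta}-o(1).$$
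The fraction is the Rayleigh quotient of $\begin{pmatrix}2&1\\1&1\end{pmatrix}$ at $(\sqrt\alpha,\sqrt\beta)$. It tends to the top eigenvalue $\varphi^2$ as $\alpha/\beta\to\varphi^2$. ■

Lemmas 4.1 and 4.2 prove Theorem 1.2.

## 5 Conclusions and Extensions

The order of the input changes the approximability of GAP. When entries are grouped by bin, the algorithm of [2] achieves $2+\epsilon$ in one pass. When the order is arbitrary, profits are polynomially bounded, and memory is $(N+M)\,\mathrm{polylog}(N+M)$, the best ratio lies between $(3+\sqrt5)/2$ and $(3+\sqrt7)/2$. For sizes above $1/3$ it is exactly $(3+\sqrt5)/2$.

Our hard instances have unit profits and bin-independent sizes. The lower bound therefore also applies to the multiple knapsack problem with assignment restrictions.

We have not determined the exact ratio for arbitrary sizes. The gap between Claims 2.1 and 2.2 comes from the probability spent on layout (L2). Lemma 2.1 holds for any list of slots, so a better list and better layouts for a single bin would directly improve the ratio for GAP. It is also open whether the ratios in Theorem 1.1(a) and (b) can be reached in polynomial time.
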